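\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{\bf Excess Uncertainties Determine the Distribution of the Solution in Sketched Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching replaces a large regression problem by a small random one. The bias and variance that this adds can be written in terms of expected projectors. We ask the inverse question: If these excess uncertainties are known for every design, how much is known about the sketching scheme?

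We show that they determine the entire distribution of the sketched solution. For designs with $p$ columns and schemes with $r\ge p+2$ orthonormal rows, it suffices to know either the excess predictive risk, which is one number per design, or the mean of the sketched hat matrix. For arbitrary schemes with $r<p$ rows, it suffices to know the excess bias. As a consequence, we characterize all minimax schemes. A scheme has minimax predictive risk if and only if its rows are orthonormal up to scale and its solution is unbiased for the least squares solution. Every such scheme gives the solution the same total distribution as the Haar sketch. Finally, we find the dimensions in which the excess risk determines the scheme itself.
\end{abstract}

\section{Introduction}

Sketched linear regression compresses $n$ observations on $p$ variables with a random $r\times n$ matrix $S$ and solves the compressed problem. Chi and Ipsen \cite{CI} expressed the total bias, variance and predictive risk of the solution in terms of two random projectors: an oblique projector $P$, which takes the place of the hat matrix $P_X$, and a bias projector $P_0$, which records loss of rank. Their formulas lead from a sketching scheme to its excess uncertainties. We study the opposite direction: What do the excess uncertainties, viewed as functions of the design $X$, reveal about the scheme?

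At a single design they are only first and second moments. Across all designs they contain much more. We prove that two schemes with orthonormal rows and the same excess predictive risk give the solution the same distribution. They then have the same tails, and the same probability of rank preservation, at every design. The starting point is that $P-P_X$ is the gradient of a potential on the Grassmannian, and that the Laplacian of this potential is an affine function of $\|P-P_X\|_F^2$. The mean of $P$ and the excess risk therefore determine each other.

This has a consequence for the choice of a scheme. Epperly and Webber \cite{EW} recently proved that the Haar sketch is minimax optimal. We characterize all minimax schemes. Among schemes with orthonormal rows, minimax predictive risk is equivalent to the unbiasedness condition $\E[P]=P_X$, and it fixes the whole distribution of the solution.

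\subsection{Related work}

The combined effect of model noise and sketching was studied in \cite{MMY,RM,CI}. Dobriban and Liu \cite{DL} computed asymptotic efficiencies and showed that orthonormal sketches outperform sketches with independent entries. The exact distribution of the solution is known for Gaussian sketches \cite{AAR}. Approximations are available for $\E[P_0]$ under sub-Gaussian sketches \cite{DLLM} and for the bias of $P$ under row sampling \cite{NGDL}. Volume sampling satisfies $\E[P]=P_X$ exactly \cite{DW}, but it depends on the design, whereas our schemes do not. All of these works start from a given scheme. The closest result about all schemes is the minimax theorem in \cite{EW}, which we reproduce in Section~\ref{s_minimax}. We know of no earlier work on the inverse question.

Our potential is a logarithmic relative of the $\alpha$-cosine transform on Grassmannians. The eigenvalues of that transform were found in \cite{Zhang,OP}; see \cite{AGS} for these and for related differential identities. That cosine transforms can fail to be injective goes back to \cite{GH}, and the non-uniqueness in Section~\ref{s_ident} is an instance of this known phenomenon. Our proofs are direct and use no representation theory.

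\subsection{Overview}

There are two regimes. For $r\ge p+2$ orthonormal rows, rank is preserved at almost every design, and the information lies in $P$ (Theorems~\ref{t_risk} and~\ref{t_resid}). For $r<p$, rank is always lost, and the information lies in $P_0$ (Theorem~\ref{t_bias}). Both regimes rely on Section~\ref{s_pot}. Theorem~\ref{t_minimax} characterizes the minimax schemes, and Theorem~\ref{t_ident} says when the scheme itself can be recovered.

\section{Sketched Linear Regression}

We fix notation, recall the two regression problems, and define the excess uncertainties.

\subsection{Preliminaries}

A \emph{design} is a matrix $X\in\R^{n\times p}$ of rank $p<n$. ``Almost every design'' refers to Lebesgue measure. A \emph{Gaussian matrix} has independent standard normal entries. We write $\dagger$ for the Moore--Penrose inverse, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

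We use two classical identities for a positive definite $m\times m$ matrix $H$. The first is the multivariate gamma integral \cite[Section 2.1]{Mu}. For $\operatorname{Re}s>(m-1)/2$,
\begin{equation}\label{e_gamma}
\int_{\Theta\succ0}e^{-\tr(\Theta H)}(\det\Theta)^{s-\frac{m+1}{2}}\,d\Theta=\frac{\Gamma_m(s)}{(\det H)^{s}},
\qquad \Gamma_m(s)=\pi^{\frac{m(m-1)}4}\prod_{j=0}^{m-1}\Gamma\big(s-\tfrac j2\big).
\end{equation}
The second is G\aa rding's symmetric Cayley identity \cite[Theorem 2.2]{CSS}. If $\partial$ is the symmetric matrix with entries $\frac12(1+\delta_{ij})\,\partial/\partial H_{ij}$, then for all $s$,
\begin{equation}\label{e_cayley}
\det(\partial)\,(\det H)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{m-1}2\big)\,(\det H)^{s-1}.
\end{equation}
Differentiating \eqref{e_cayley} at $s=0$, and then applying it with $s=-1$, gives
\begin{equation}\label{e_log}
\det(\partial)\log\det H=\frac{c_m}{\det H}\ \text{ with } c_m>0,
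\qquad \det(\partial)^2\log\det H=0\ \text{ if } m\ge3 .
\end{equation}

\subsection{The exact and sketched problems}

For a response $y\in\R^n$ and a sketching matrix $S\in\R^{r\times n}$, the exact and sketched solutions and their residuals are
\[
\hb=X^\dagger y,\qquad \tb=(SX)^\dagger Sy,\qquad \hat e=y-X\hb,\qquad \tilde e=y-X\tb .
\]
As in \cite{CI}, we set
\[
P_X=XX^\dagger,\qquad P=X(SX)^\dagger S,\qquad P_0=(SX)^\dagger SX,
\]
so that $X\tb=Py$ and $PX=XP_0$. We also write $\Pi=S^\dagger S$ for the orthogonal projector onto the row space of $S$.

\subsection{Sketching schemes and their excess uncertainties}

A \emph{scheme} is a distribution for $S$ that does not depend on $X$ or $y$. It is \emph{orthonormal} if $SS^T$ is almost surely a positive multiple of $I_r$. The multiple does not affect $\tb$, so we take it to be one, and then $\Pi=S^TS$. Examples are sampling without replacement, subsampled randomized orthogonal transforms, and the \emph{Haar scheme}, whose row space is uniformly distributed. By Fubini's theorem, every scheme satisfies
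\begin{equation}\label{e_generic}
\rank(SX)=\min\{\rank(S),p\}\quad\text{almost surely, for almost every } X.
\end{equation}

In the Gaussian linear model, $y=X\beta_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ independent of $S$. The \emph{total distribution} of $\tb$ is its distribution over both $S$ and $\varepsilon$. The excess bias is $(\E[P_0]-I)\beta_0$, and the excess predictive risk is
\begin{equation}\label{e_risk}
\mathcal R(X,\beta_0)=\E\|X\tb-X\beta_0\|^2-\sigma^2p=\sigma^2\big(\E\|P\|_F^2-p\big)+\E\|X(I-P_0)\beta_0\|^2 .
\end{equation}
If rank is preserved almost surely, then $P_0=I$ and $PP_X=P_X$, so that
\[
\mathcal R(X,\beta_0)=\sigma^2\rho(X),\qquad\text{where}\quad \rho(X)\equiv\E\|P-P_X\|_F^2 .
\]

We will need the average of this quantity over designs. Let $S$ be fixed with $k$ orthonormal rows, $p\le k<n$, and let $X$ be Gaussian. Then
\[
\|P-P_X\|_F^2=\tr\big[X^T(I-\Pi)X\,(X^T\Pi X)^{-1}\big].
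\]
The two Wishart matrices on the right are independent, so
\begin{equation}\label{e_avg}
\E_X\|P-P_X\|_F^2=\rho_k\equiv
\begin{cases} p(n-k)/(k-p-1), & k\ge p+2,\\ \infty, & k\le p+1.\end{cases}
\end{equation}

When comparing two schemes $S$ and $S'$, we abbreviate
\[
\D[f]\equiv\E[f(S)]-\E[f(S')].
\]

\section{A Potential-Based Approach}\label{s_pot}

We first relate $P$ to a potential. We then show that a regularized form of the potential determines distributions.

\subsection{The potential}

Let $\Gr$ be the Grassmannian of $p$-dimensional subspaces of $\R^n$, a compact connected Riemannian manifold. The range of a Gaussian design is uniform on $\Gr$, so null sets in $\Gr$ correspond to null sets of designs.

Let $[U,\,U_\perp]$ be an orthogonal matrix with $\range(U)=\range(X)$. The coordinates $Y\mapsto\range(U+U_\perp Y)$, with $Y\in\R^{(n-p)\times p}$, agree with geodesic normal coordinates up to $O(\|Y\|_F^3)$; see the geodesics in \cite{EAS}. At $Y=0$, the gradient $\nabla$, the Hessian, and the Laplace--Beltrami operator $\Delta$ are therefore the Euclidean ones. We represent a tangent vector $Y$ by the matrix $UY^TU_\perp^T$.

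For fixed $y$, put $z=U_\perp^Ty$, and let $\Delta_y$ be the sum of the second derivatives in the directions $Y=ze_j^T$, $1\le j\le p$. This is the contraction of the Hessian with the smooth tensor $Y\mapsto zz^TY$. Thus $\Delta_y$ is a differential operator on $\Gr$ with smooth coefficients that do not involve $S$.

\begin{lemma}[Potential]\label{l_pot}
Let $S$ be fixed with $r$ orthonormal rows, $p+2\le r<n$, and let $y$ be fixed. Define functions on $\Gr$ by
\[
\phi=\frac12\log\frac{\det(X^T\Pi X)}{\det(X^TX)},\qquad \psi=\min_{\beta}\|S(y-X\beta)\|^2 .
\]
Then $\phi$, $\psi$ and the right-hand sides below have $L^1$ norms bounded independently of $S$. In the sense of distributions,
\begin{align}
\nabla\phi&=P-P_X,\label{e_grad}\\
\Delta\phi&=(r-p-1)\,\|P-P_X\|_F^2-p(n-r),\label{e_lap}\\
\tfrac12\Delta\psi+\Delta_y\phi&=(r-p)\,\|Py\|^2-\|(P-P_X)y\|^2-p\,\|\hat e\|^2.\label{e_rss}
\end{align}
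\end{lemma}

\begin{proof}
Replace $\Pi=S^TS$ by $A=\Pi+\lambda I$ with $0<\lambda\le1$. This gives smooth functions $\phi_\lambda$ and $\psi_\lambda$. Put
\[
W=U^TAU,\quad B=U^TAU_\perp,\quad D=U_\perp^TAU_\perp,\quad C=D-B^TW^{-1}B,
\]
as well as $b=W^{-1}U^TAy$, $e=y-Ub$ and $g=U_\perp^TAe$. Note that $U^TAe=0$. Up to terms of third order in $Y$,
\begin{align*}
\phi_\lambda(Y)&=\phi_\lambda(0)+\tr(W^{-1}BY)+\tfrac12\big\{\tr(W^{-1}Y^TCY)-\tr[(W^{-1}BY)^2]-\|Y\|_F^2\big\},\\
\psi_\lambda(Y)&=\psi_\lambda(0)-2g^TYb+b^TY^TDYb-(BYb-Y^Tg)^TW^{-1}(BYb-Y^Tg).
\end{align*}
The first line expands the two log determinants. The second follows by writing the coefficient vector as $b+\delta$ and minimizing over $\delta$. Hence $\nabla\phi_\lambda=UW^{-1}BU_\perp^T$, and
\begin{align*}
\Delta\phi_\lambda&=\tr(W^{-1})\tr(C)-\|W^{-1}B\|_F^2-p(n-p),\\
\Delta_y\phi_\lambda&=\tr(W^{-1})\,z^TCz-\|W^{-1}Bz\|^2-p\|z\|^2,\\
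\tfrac12\Delta\psi_\lambda&=\|b\|^2\tr(C)-\|g\|^2\tr(W^{-1})+2\,b^TW^{-1}Bg .
\end{align*}

Let $w=\tr[(U^T\Pi U)^{-1}]=p+\|P-P_X\|_F^2$. By \eqref{e_avg}, its mean over $\Gr$ is $p+\rho_r<\infty$. We have
\[
\tr(W^{-1})\le w,\quad 0\preceq C\preceq2I,\quad \|W^{-1}B\|_F^2\le2w,\quad \|b\|^2\le2w\|y\|^2,\quad\|g\|\le2\|y\|.
\]
Moreover, $A^2=(1+2\lambda)A-\lambda(1+\lambda)I$ gives
\[
Bg=U^TA^2e=-\lambda(1+\lambda)(U^Ty-b),
\]
and $\lambda W^{-1}\preceq I$. Thus $\phi_\lambda$, $\psi_\lambda$ and the four derivatives above are bounded by a constant multiple of $w$, uniformly in $\lambda$ and $S$. By dominated convergence, the formulas remain valid at $\lambda=0$ in the sense of distributions.

At $\lambda=0$ we have $BB^T=W-W^2$, so $\tr(C)=(r-\tr W)-(p-\tr W)=r-p$. We also have
\[
UW^{-1}BU_\perp^T=P-P_X,\qquad z^TCz=\|g\|^2=\psi,\qquad Bg=0,\qquad \|b\|=\|Py\|.
\]
Substituting these, together with $\tr(W^{-1})=w$ and $\|z\|=\|\hat e\|$, proves the lemma.
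\end{proof}

The uniform bounds allow us to average Lemma~\ref{l_pot} over any orthonormal scheme. Then \eqref{e_grad} and \eqref{e_lap} combine to
\begin{equation}\label{e_div}
\operatorname{div}\big(\E[P]-P_X\big)=(r-p-1)\,\big(\rho(X)-\rho_r\big).
\end{equation}
Here $(\E[P]-P_X)y$ is the bias of the sketched prediction as an estimate of the exact one. Up to a constant factor, the divergence of this bias is the deviation of the excess risk from its average.

\subsection{The regularized potential}

\begin{definition}
Two schemes are \emph{equivalent of order $q$}, written $S\sim_qS'$, if
\[
\D\big[\log\det(I+V^T\Pi V)\big]=0\qquad\text{for all } V\in\R^{n\times q}.
\]
\end{definition}

Equivalence of order $q$ implies equivalence of all lower orders. Replacing $V$ by $tV$ and expanding in $t$ shows that it says $\D[\tr\{(V^T\Pi V)^k\}]=0$ for all $V$ and $k$. In other words, the eigenvalues of $V^T\Pi V$ have the same mean empirical distribution under both schemes. In particular, $\D[\Pi]=0$.

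The next lemma writes the regularized log determinant as an average of unregularized ones.

\begin{lemma}[Regularization by a random design]\label{l_smooth}
Let $S$ be fixed with $r\ge q$ orthonormal rows. Let $G\in\R^{n\times q}$ be Gaussian, and let $T\in\R^{q\times q}$ be the lower triangular Cholesky factor of an independent standard Wishart matrix $TT^T$ with $r$ degrees of freedom. For every $V\in\R^{n\times q}$,
\[
\det\big[(VT+G)^T\Pi(VT+G)\big]\ \overset{d}{=}\ \det(I+V^T\Pi V)\,\det(TT^T).
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma=SG$ is Gaussian of size $r\times q$. By orthogonal invariance, the distribution of $\det[(M+\Gamma)^T(M+\Gamma)]$ depends on a fixed matrix $M$ only through its singular values. Let $W=V^T\Pi V$, and let $\Gamma'$ be an independent copy of $\Gamma$. The squared singular values of $SVT$ and of $\Gamma'W^{1/2}$ are the eigenvalues of $WTT^T$ and of $W\Gamma'^T\Gamma'$, which have the same distribution. We may therefore replace $SVT+\Gamma$ by $\Gamma'W^{1/2}+\Gamma$. The latter is distributed as $\Gamma(I+W)^{1/2}$.
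\end{proof}

We now pass from expectations to distributions.

\begin{lemma}[Distributions from the regularized potential]\label{l_law}
Let $S\sim_qS'$ be arbitrary schemes. Fix $V\in\R^{n\times q}$, $N\in\R^{q\times2}$, $\eta\in\R^q$ and $\lambda>0$, and put $W=V^T\Pi V$. Each of the following has the same distribution under both schemes:
\begin{enumerate}[(i)]
\item the $2\times2$ matrix $N^T(W+\lambda I)^{-1}N$;
\item the pair $(W^\dagger W\eta,\ \eta^TW^\dagger\eta)$;
\item the vector $(\Pi X)^\dagger\Pi y$, for every $X$ and $y$, provided $q\ge p+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $V$ by $VZ^{-1/2}$ shows that $\D[\log\det(W+Z)]=0$ for all $Z\succ0$. Let $C$ be the matrix in (i), which is bounded and positive semidefinite. For a $2\times2$ matrix $H\succ0$,
\[
\det(W+\lambda I+NH^{-1}N^T)=\det(W+\lambda I)\,\det(H+C)/\det H .
\]
Hence $\D[\log\det(H+C)]=0$. Applying $\det(\partial)$ and using \eqref{e_log} gives $\D[1/\det(H+C)]=0$. Since $m=2$, formula \eqref{e_gamma} is valid at $s=1$, and it yields
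\[
\int_{\Theta\succ0}e^{-\tr(\Theta H)}\,\D\big[e^{-\tr(\Theta C)}\big]\,(\det\Theta)^{-1/2}\,d\Theta=0\qquad\text{for all } H\succ0 .
\]
By uniqueness of Laplace transforms, $\D[e^{-\tr(\Theta C)}]=0$ for all $\Theta\succ0$. A second application of uniqueness proves (i).

Let $v_\lambda=(W+\lambda I)^{-1}\eta$. By (i) with $N=[\xi,\,\eta]$, each linear functional $\xi^Tv_\lambda$ has the same distribution under both schemes. By the Cram\'er--Wold theorem, so does $v_\lambda$. As $\lambda\to0$,
\[
\eta-\lambda v_\lambda\to W^\dagger W\eta\qquad\text{and}\qquad v_\lambda^T(\eta-\lambda v_\lambda)\to\eta^TW^\dagger\eta,
\]
which proves (ii).

For (iii), take $V=[X,\,y]$ and $\eta=e_{p+1}$. Then $v_\lambda$ is a positive multiple of $(-\beta_\lambda^T,\,1)^T$, where $\beta_\lambda=(X^T\Pi X+\lambda I)^{-1}X^T\Pi y$. Thus $\beta_\lambda$ is a function of $v_\lambda$, and it converges to $(\Pi X)^\dagger\Pi y$.
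\end{proof}

\section{Distributions Determined by Excess Uncertainties}

We treat the Gaussian linear model first, then a fixed response, and finally sketches with fewer than $p$ rows.

\subsection{The total distribution}

\begin{theorem}[Excess risk determines the total distribution]\label{t_risk}
For two orthonormal schemes with $r$ rows, $p+2\le r<n$, the following are equivalent.
\begin{enumerate}[(a)]
\item They have the same excess risk $\sigma^2\rho(X)$ for almost every design.
\item They have the same $\E[P]$ for almost every design.
\item They are equivalent of order $p$.
\item They give $\tb$ the same total distribution for every design, every $\beta_0$ and every $\sigma$.
\end{enumerate}
In that case they also have the same probability of rank preservation at every design.
\end{theorem}

\begin{proof}
The function $f=\D[\phi]$ is integrable on $\Gr$. Its mean is zero, because the mean of $\phi$ does not depend on $S$. By \eqref{e_lap}, statement (a) says that $\Delta f=0$. By \eqref{e_grad}, statement (b) says that $\nabla f=0$. A harmonic distribution on a compact connected manifold is constant, by Weyl's lemma. Therefore (a) and (b) are each equivalent to $f=0$ almost everywhere.

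Suppose this holds. Then $\D[\log\det(X^T\Pi X)]=0$ for almost every $X$. Apply this to the random design $X=VT+G$ of Lemma~\ref{l_smooth} with $q=p$, which has a density, and average over $T$ and $G$. The lemma shows that Fubini's theorem applies and that the result is (c).

Now assume (c), and put $W=X^T\Pi X$. Given $S$, the variable $\eta^T\tb$ is normal with mean $\beta_0^TW^\dagger W\eta$ and variance $\sigma^2\eta^TW^\dagger\eta$. Lemma~\ref{l_law}(ii) and the Cram\'er--Wold theorem give (d). Next, (d) implies (a) by \eqref{e_generic} and \eqref{e_risk}.

Finally, let $\eta$ be an independent Gaussian vector. The probability of rank preservation equals $\Pr[W^\dagger W\eta=\eta]$, which is the same for both schemes by Lemma~\ref{l_law}(ii).
\end{proof}

Theorem~\ref{t_risk} shows that the scalar function $\rho$ determines the total bias and the total variance matrix of \cite{CI}, along with all quantiles of $\tb$. Statements (a) and (b) may ignore a null set, which can include all designs where rank is lost with positive probability. Statement (d) holds at those designs too.

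\subsection{The distribution for a fixed response}

In numerical analysis, $y$ is fixed and accuracy is measured by $\E\|\tilde e\|^2$. This quantity also determines the distribution of the solution.

\begin{theorem}[Expected residual determines the algorithm-induced distribution]\label{t_resid}
Let $p\ge2$. For two orthonormal schemes with $r$ rows, $p+2\le r<n$, the following are equivalent.
\begin{enumerate}[(a)]
\item They have the same $\E\|\tilde e\|^2$ for almost every design and every $y$.
\item They are equivalent of order $p+1$.
\item They give $\tb$ the same distribution for every design and every $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l_law}(iii) shows that (b) implies (c), and (c) clearly implies (a). We derive (b) from (a) in three steps, with $q=p+1$.

\emph{Step 1: The sketched objective.} Since $\|\tilde e\|^2=\|\hat e\|^2+\|(P-P_X)y\|^2$, we have $\D[\|(P-P_X)y\|^2]=0$. Summing over an orthonormal basis of responses gives Theorem~\ref{t_risk}(a). Hence $\D[\Pi]=0$, and almost everywhere $\D[\phi]=0$ and $\D[P]=0$. It follows that $\D[\|Py\|^2]=0$.

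By \eqref{e_rss}, the function $\D[\psi]$ is harmonic, and hence constant. For Gaussian $X$, the range of $SX$ is uniform in $\R^r$, so the mean of $\psi$ over $\Gr$ is $(1-p/r)\,y^T\Pi y$. The constant is therefore zero. Thus, for each $y$, we have $\D[\psi]=0$ at almost every design.

\emph{Step 2: Adding a small column.} Fix $V_1\in\R^{n\times p}$ and $y$, and put $V(t)=[V_1,\,ty]$. We claim that
\begin{equation}\label{e_flat}
\D\big[\log\det\big(I+V(t)^T\Pi V(t)\big)\big]=O(t^4)\qquad\text{as } t\to0 .
\end{equation}
In Lemma~\ref{l_smooth}, partition $T=\begin{pmatrix}T_1&0\\ \tau^T&\gamma\end{pmatrix}$ and $G=[G_1,\,g]$. Then
\[
V(t)T+G=[X_t,\ t\gamma y+g],\qquad X_t=V_1T_1+ty\tau^T+G_1 .
\]
The determinant in that lemma is $\det(X_t^T\Pi X_t)$ times the squared distance from $S(t\gamma y+g)$ to $\range(SX_t)$. Given $S$, $T$ and $G_1$, this squared distance is noncentral chi-squared with $r-p$ degrees of freedom and noncentrality $t^2\gamma^2\psi(X_t)$. Given $T$, the design $X_t$ has a density, so almost surely $\D[\phi(X_t)]=\D[\psi(X_t)]=0$. The left side of \eqref{e_flat} therefore equals
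\[
\E_{T,G_1}\,\D\big[h\big(t^2\gamma^2\psi(X_t)\big)\big],\qquad\text{where}\quad h(\mu)=\E\log\chi^2_{r-p}(\mu).
\]
We have $h(\mu)=\E[a_J]$, where $J$ is Poisson with mean $\mu/2$ and $a_j=\E\log\chi^2_{r-p+2j}$. The increments $a_{j+1}-a_j=2/(r-p+2j)$ are bounded, so $h''$ is bounded. In the Taylor expansion of $h$ at zero, $\D$ annihilates the constant and linear terms. Since $0\le\psi\le\|y\|^2$ and $\E[\gamma^4]<\infty$, the claim follows.

\emph{Step 3: Removing the smallness.} Fix $V\in\R^{n\times q}$ and $k\ge1$, and put $W=V^T\Pi V$. Consider the homogeneous polynomial
\[
d(H)=\D\big[\tr\{(WH)^k\}\big]
\]
on symmetric $q\times q$ matrices. It suffices to prove $d=0$, since $H=I$ then gives (b).

Let $M\in\R^{q\times p}$ and $\xi\in\R^q$. Apply \eqref{e_flat} with $V_1=sVM$ and $y=V\xi$. The coefficient of $t^2$ gives
\[
\D\big[\xi^T(I+s^2WMM^T)^{-1}W\xi\big]=0 .
\]
Expanding in $s$ shows that $\D[(WH)^{k-1}W]=0$ at $H=MM^T$. So $d$ and its gradient vanish there. These are polynomial identities in $M$, and they extend to complex $M$. Every singular complex symmetric $q\times q$ matrix has the form $MM^T$ with $M\in\mathbb C^{q\times p}$. The symmetric determinant is irreducible, so it divides $d$ by the Nullstellensatz. Its gradient is nonzero at matrices of rank $p$, so the quotient vanishes at those matrices, and by continuity at all singular ones. Therefore
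\[
d(H)=f(H)\,(\det H)^2\quad\text{for some polynomial } f.
\]

On the other hand, $q\ge3$, so \eqref{e_log} gives $\det(\partial)^2\log\det(W^{-1}+H)=0$ for $W\succ0$ and small $H$. Comparing homogeneous terms gives $\det(\partial)^2\tr\{(WH)^k\}=0$. This extends by continuity to singular $W$, so $\det(\partial)^2d=0$. We conclude with Fischer's classical argument \cite{Fi}. The number
\[
d(\partial)\,d=f(\partial)\det(\partial)^2d=0
\]
is a positively weighted sum of the squared coefficients of $d$. Hence $d=0$.
\end{proof}

The assumption $p\ge2$ enters only through \eqref{e_log}. Section~\ref{s_ident} shows that (a) does not imply (b) for $p=1$.

\subsection{The distribution under rank deficiency}

For $r<p$, the bias projector takes over the role of $P$, and no assumption on the scheme is needed.

\begin{theorem}[Excess bias determines the distribution]\label{t_bias}
For two arbitrary schemes with $r<p$ rows, the following are equivalent.
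\begin{enumerate}[(a)]
\item They have the same $\E[P_0]$ for almost every design.
\item They are equivalent of every order.
\item They give $\tb$ the same distribution for almost every design and every $y$.
\end{enumerate}
In that case they also give $P_0\beta_0$ the same distribution for every design and every $\beta_0$.
\end{theorem}

\begin{proof}
Assume (a). Write $\Pi=Q^TQ$, where $Q$ has $k=\rank(S)$ orthonormal rows, and set $\ell(Z)=\log\det(QZZ^TQ^T)$, with $\ell=0$ if $k=0$. If $Z$ is Gaussian with $p$ or $p-1$ columns, then $\ell(Z)$ is the log determinant of a nonsingular Wishart matrix. Hence $\ell(Z)$ is jointly integrable in $S$ and $Z$.

Partition $X=[X_1,\,x]$. If $QX_1$ has rank $k$, then
\[
\frac{d}{dt}\,\ell([X_1,\,tx])=\frac2t\,e_p^TP_0([X_1,\,tx])\,e_p\ge0\qquad\text{for } t>0,
\]
where $P_0(\cdot)$ is the bias projector at the indicated design. For almost every $X$, statement (a) holds at $[X_1,\,tx]$ for almost every $t$. Integrating over $0<t<1$ and using Tonelli's theorem gives $\D[\ell(X)]=\D[\ell(X_1)]$. So, outside a null set, $\D[\ell(X)]$ does not depend on the last column of $X$. The same argument applies to each column. Therefore $\D[\ell(X)]$ equals a constant $\kappa$ almost everywhere.

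Now take $X=(I+VV^T)^{1/2}G$, where $G$ is Gaussian and $V$ has any number of columns. Then $\E_G[\ell(X)]=\log\det(I+V^T\Pi V)+\omega_k$, where $\omega_k$ depends only on $k$ and $p$. Thus
\[
\D\big[\log\det(I+V^T\Pi V)\big]=\kappa-\D[\omega_k].
\]
Setting $V=0$ shows that the right side is zero, which proves (b).

Assume (b). If $\rank(SX)=\rank(S)$, then the systems $SX\beta=Sy$ and $\Pi X\beta=\Pi y$ are consistent and have the same solutions, so $\tb=(\Pi X)^\dagger\Pi y$. Now (c) follows from \eqref{e_generic} and Lemma~\ref{l_law}(iii). Next, (c) implies (a), because $y=X\beta_0$ gives $\tb=P_0\beta_0$. The last claim is Lemma~\ref{l_law}(ii) with $V=X$.
\end{proof}

The total variance in \cite{CI} contains the variance of $P_0\beta_0$ as a separate component. Theorem~\ref{t_bias} shows that for $r<p$ this component is already fixed by the excess bias as a function of the design.

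\section{Minimax Sketching Schemes}\label{s_minimax}

Throughout this section, $p+2\le r<n$ and $\rho_r=p(n-r)/(r-p-1)$. We first state the real case of the result of Epperly and Webber in our notation.

\begin{lemma}[Theorems 2.1 and 2.2 in \cite{EW}]\label{l_ew}
For every design and response, the Haar scheme satisfies $\E[\tb]=\hb$ and
\[
\E\|\tilde e\|^2=\Big(1+\frac{\rho_r}{n-p}\Big)\|\hat e\|^2 .
\]
For every scheme of rank $r$, the supremum of $\E\|\tilde e\|^2/\|\hat e\|^2$ over $X$ and $y\notin\range(X)$ is at least $1+\rho_r/(n-p)$.
\end{lemma}

We call a scheme \emph{residual-minimax} if this supremum is at most $1+\rho_r/(n-p)$. We call it \emph{risk-minimax} if $\mathcal R(X,\beta_0)\le\sigma^2\rho_r$ for all $X$ and $\beta_0$. Part (c) below shows that the latter constant cannot be lowered either.

\begin{theorem}[Characterization of minimax schemes]\label{t_minimax}
For an arbitrary scheme with $r$ rows, the following are equivalent.
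\begin{enumerate}[(a)]
\item The scheme is risk-minimax.
\item The scheme is orthonormal, and $\E[P]=P_X$ for every design.
\item For every design and every $\beta_0$, the total distribution is given by
\[
\tb-\beta_0\ \overset{d}{=}\ \zeta^{-1/2}\,(\hb-\beta_0),\qquad \zeta\sim\operatorname{Beta}\Big(\frac{r-p+1}2,\ \frac{n-r}2\Big)\ \text{independent of } \hb .
\]
\end{enumerate}
Moreover, for $p\ge2$, a scheme is residual-minimax if and only if it gives $\tb$ the same distribution as the Haar scheme for every design and every fixed $y$.
\end{theorem}

\begin{proof}
The Haar scheme satisfies (b) by Lemma~\ref{l_ew}. We check that it satisfies (c). It suffices to consider a linear functional of $\tb-\beta_0$. After a linear change of parameters, $X=[U_1,\,u]$ has orthonormal columns and the functional is the last coordinate. Given $S$, this coordinate is $\mathcal N(0,\sigma^2/\zeta)$, where $\zeta=\min_b\|\Pi(u-U_1b)\|^2$. This is the squared length of the projection of $u$ onto $\range(\Pi)\cap\range(U_1)^\perp$. That intersection is a uniform subspace of dimension $r-p+1$ in a space of dimension $n-p+1$, so $\zeta$ has the stated distribution.

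Comparison with the Haar scheme in Theorem~\ref{t_risk} now shows that (b) implies (c). Since $\E[1/\zeta]=1+\rho_r/p$, statement (c) gives $\mathcal R(X,\beta_0)=\sigma^2\rho_r$, and hence (a).

Assume (a). Since \eqref{e_risk} is bounded in $\beta_0$, rank is preserved almost surely at every design, and $\rho(X)\le\rho_r$. Let $P_\Pi=X(X^T\Pi X)^{-1}X^T\Pi$ be the oblique projector obtained by orthonormalizing the rows of $S$. From $P\Pi X=X=P_\Pi\Pi X$ we get $(P-P_\Pi)P_\Pi^T=0$, and hence the Gauss--Markov decomposition
\[
\|P-P_X\|_F^2=\|P_\Pi-P_X\|_F^2+\|P-P_\Pi\|_F^2 .
\]
Averaging over $S$ and a Gaussian design, and using \eqref{e_avg}, gives
\[
\rho_r\ \ge\ \E_X[\rho(X)]=\E\big[\rho_{\rank(S)}\big]+\E\|P-P_\Pi\|_F^2 .
\]
Since $\rho_k>\rho_r$ for $k<r$, it follows that $\rho(X)=\rho_r$ almost everywhere. It also follows that, almost surely, $\rank(S)=r$ and $P=P_\Pi$ for almost every $X$.

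Comparing the row spaces of $P$ and $P_\Pi$ gives $\range(S^TS\,\Pi X)=\range(\Pi X)$. So almost every $p$-dimensional subspace of $\range(\Pi)$ is invariant under $S^TS$, and by continuity all of them are. As $p<r$, every line in $\range(\Pi)$ is an intersection of such subspaces. Therefore $S^TS$ is a multiple of $\Pi$, and the scheme is orthonormal.

Theorem~\ref{t_risk} now gives $\E[P]=P_X$ almost everywhere. At any given design, $P$ is almost surely continuous in $X$, because rank is preserved there. The bound $\E\|P\|_F^2\le p+\rho_r$ provides uniform integrability, so $\E[P]$ is continuous in $X$. This proves (b).

For the last statement, being residual-minimax means that
\[
\E\big[(P-P_X)^T(P-P_X)\big]\preceq\frac{\rho_r}{n-p}\,(I-P_X)\qquad\text{for every design}.
\]
Restricting this to $\range(X)$ shows that rank is preserved almost surely, and taking traces gives $\rho(X)\le\rho_r$. So the scheme is risk-minimax. It is therefore orthonormal with $\rho(X)=\rho_r$. The two sides then have equal traces and must be equal. Theorem~\ref{t_resid} applies to the scheme and the Haar scheme. The converse follows from Lemma~\ref{l_ew}.
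\end{proof}

Theorem~\ref{t_minimax} goes beyond Lemma~\ref{l_ew} in three respects.
\begin{enumerate}
\item It gives necessary and sufficient conditions for optimality, whereas Lemma~\ref{l_ew} exhibits one optimal scheme.
\item It shows that, among orthonormal schemes, exact unbiasedness for $\hb$ and minimax risk are the same property.
\item It shows that attaining the optimal second moment fixes the whole distribution. In particular, no minimax scheme has lighter tails than the Haar scheme.
\end{enumerate}

The formula in (c) also shows that Theorem~\ref{t_risk} needs orthonormality. Let $r\ge p+4$, and pad with zero rows where necessary. A suitable mixture of the Haar schemes with $r-2$ and $r$ rows has the same $\rho(X)$ and $\E[P]$ as the Haar scheme with $r-1$ rows. With $k$ Haar rows, however, $\E\|\tb\|^a$ is finite exactly for $a<k-p+1$, where $a>0$. So the two total distributions differ.

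\section{Identifiability of the Sketching Scheme}\label{s_ident}

An orthonormal sketch acts only through $\Pi$. It remains to decide when the excess uncertainties determine the distribution of $\Pi$ itself.

\begin{theorem}[Identifiability]\label{t_ident}
Consider orthonormal schemes with $r$ rows, $3\le r<n$, and let $q\ge1$. If $n-r\le\min\{q,2\}$, then $S\sim_qS'$ implies that $\Pi$ has the same distribution under both schemes. Otherwise, some scheme with non-uniform row space is equivalent of order $q$ to the Haar scheme.
\end{theorem}

\begin{proof}
\emph{Case $n-r\le\min\{q,2\}$.} For $V$ with $n-r$ columns, Lemma~\ref{l_law}(i) shows that $V^T\Pi V$ has the same distribution under both schemes. So does $\tr\{(I-\Pi)H\}$ with $H=VV^T$. Hence the tensor $\D[(I-\Pi)^{\otimes k}]$ is orthogonal to $H^{\otimes k}$ for every $H\succeq0$ of rank $n-r$. Each value of $I-\Pi$ is such a matrix $H$, so the tensor is orthogonal to itself. Thus all moments of the bounded matrix $\Pi$ agree.

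\emph{Case $n-r\ge3$.} Write the row space as that of $[I_r,\,Y]$ with $Y\in\R^{r\times(n-r)}$. Under the Haar scheme, $Y$ has density proportional to $\det(I+YY^T)^{-n/2}$. Let $\mathcal F$ be the class of real Schwartz functions $f(Y)$ whose Fourier transform $\hat f$ has compact support inside the set of full-rank matrices. We claim that
\begin{equation}\label{e_kernel}
\int f(Y)\,dY=\int f(Y)\log\det(I+YY^T)\,dY=0\qquad\text{for all } f\in\mathcal F .
\end{equation}
After transposing if necessary, $Y$ is $m\times m'$ with $3\le m\le m'$. The function $F(s)=\int f(Y)\det(I+YY^T)^{-s}\,dY$ is entire. For large $\operatorname{Re}s$, formula \eqref{e_gamma} gives
\[
\Gamma_m(s)F(s)=\int_{\Theta\succ0}(\det\Theta)^{s-\frac{m+1}2}e^{-\tr\Theta}J(\Theta)\,d\Theta,
\]
where, by Parseval's identity,
\[
J(\Theta)=\int f(Y)\,e^{-\tr(\Theta YY^T)}\,dY=c\,(\det\Theta)^{-m'/2}\int\hat f(\Xi)\,e^{-\tr(\Theta^{-1}\Xi\Xi^T)/4}\,d\Xi .
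\]
On the support of $\hat f$ we have $\Xi\Xi^T\succeq4aI$ for some $a>0$. Hence
\[
|J(\Theta)|\le c'(\det\Theta)^{-m'/2}e^{-a\tr(\Theta^{-1})},
\]
and $\Gamma_m(s)F(s)$ extends to an entire function. As $m\ge3$, the factor $\Gamma(s)\Gamma(s-1)$ gives $\Gamma_m$ a pole of order at least two at zero. So $F(0)=F'(0)=0$, which is \eqref{e_kernel}.

For any $V$, we have
\[
\det(I+V^T\Pi V)=\frac{\det\big([I,\,Y](I+VV^T)[I,\,Y]^T\big)}{\det(I+YY^T)} .
\]
By completing the square, the numerator is a constant times $\det(I+\tilde Y\tilde Y^T)$, where $\tilde Y=A_1(Y-Y_0)A_2$ with $A_1$ and $A_2$ invertible. This change of variables preserves $\mathcal F$. By \eqref{e_kernel}, every $f\in\mathcal F$ is therefore orthogonal to $\log\det(I+V^T\Pi V)$. The Haar density decays only polynomially, so adding a sufficiently small nonzero $f\in\mathcal F$ gives a different probability density. The resulting scheme is equivalent of every order to the Haar scheme.

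\emph{Case $n-r=2$ and $q=1$.} Let $Z=[e_1+ie_2,\ e_3+ie_4]$ and $f(\Pi)=\operatorname{Re}\{\det(Z^T\Pi Z)^2\}$. This continuous function equals one when the null space of $\Pi$ is spanned by $e_2$ and $e_4$.

Fix $v\in\R^n$. Multiplying $Z$ on the right by a unitary matrix of determinant one leaves $f$ unchanged, and lets us assume that the first column $z$ satisfies $z^Tv=0$. The real and imaginary parts of the two columns remain orthonormal, because $Z^TZ=0$ and $Z^*Z=2I$. Let $R_\theta$ be the rotation through $\theta$ in the plane of $\operatorname{Re}z$ and $\operatorname{Im}z$. It fixes $v$ and the second column, and it multiplies $z$ by $e^{\pm i\theta}$.

The map $\Pi\mapsto R_\theta^T\Pi R_\theta$ thus preserves the Haar distribution and $v^T\Pi v$, while it multiplies $\det(Z^T\Pi Z)^2$ by $e^{\pm4i\theta}$. Averaging over $\theta$ shows that $f$ is orthogonal to every bounded function of $v^T\Pi v$. For small $a>0$, the density $1+af$ with respect to the Haar distribution gives the required scheme.
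\end{proof}

By Theorems~\ref{t_risk} and~\ref{t_ident}, the excess risk identifies the distribution of $\Pi$ among orthonormal schemes exactly when $n-r\le\min\{p,2\}$. By Theorem~\ref{t_minimax}, the same condition decides whether a risk-minimax scheme must have a uniform row space.

The last case also explains the restriction in Theorem~\ref{t_resid}. For $p=1$ and $X=v$, we have $\tb=v^T\Pi y/v^T\Pi v$. Under the rotation above, $\|\tilde e\|^2$ is a trigonometric polynomial of degree at most two in $\theta$, so it is orthogonal to $f$. The perturbed scheme therefore has the same expected residuals as the Haar scheme. By the first case, the two are not equivalent of order two.

\section{Discussion}

We asked how much the excess uncertainties reveal about a sketching scheme. For orthonormal schemes with $r\ge p+2$, and for all schemes with $r<p$, they determine the distribution of the sketched solution, although they usually do not determine the scheme. Identity \eqref{e_div} ties algorithm-induced bias to excess risk, and it leads to a complete description of the minimax schemes.

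Our results concern exact equality across all designs of a given size. We have not shown that nearly equal risks give nearly equal distributions, which is what one would need to compare a practical scheme with the Haar scheme. We have also left out $r=p$ and $r=p+1$, where the average excess risk \eqref{e_avg} is infinite.

\end{document}
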